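# Sharp limits of receptive field and latent dimension in neural hybrid Newton solvers for the Allen–Cahn equation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Neural hybrid Newton solvers start Newton's method for an implicit time step from the output of a network. We determine how much such a start can achieve for the midpoint rule applied to the periodic Allen–Cahn equation in dimension $d\le3$, with time step $\tau<2$, exact linear solves and data with $s$ bounded derivatives. We admit every initialiser with a fixed output bound whose value at a point depends on the data within distance $r$ and on $n$ continuous global features. Lengths are measured in interfacial widths, and $\ell^d$ is the volume of the domain divided by $n+1$. On sufficiently fine grids, and for $r$ at most a small multiple of $\ell$, the optimal worst-case local $L^2$ error $E_k$ after $k\ge1$ iterations satisfies
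$$E_k^{1/2^k}\asymp e^{-\kappa r}\min\{1,\ell\}^{s+3}.$$
Here $\kappa$ is explicit, and the constants are independent of $k$, $r$, $n$, the grid and the interfacial width. For initialisers that stay uniformly close to the solution, including those with a uniformly small residual, the sharp exponent is only $s+2$. The extra order is attained by placing sparse errors of size one in the guess.

## 1. Introduction

We consider the Allen–Cahn equation with periodic boundary conditions,
$$\partial_tu=\varepsilon^2\Delta u+u-u^3,\qquad x\in[-\pi,\pi]^d,\quad d\in\{1,2,3\},\tag{1.1}$$
discretised by central differences and the implicit midpoint rule. Each time step requires the solution of a nonlinear system. Jin, Maierhofer, Schratz and Xiang [1] start Newton's method for this system from the output of a convolutional neural network (CNN) trained on the residual of the scheme. Fourier neural operators serve the same purpose for elliptic problems in [2].

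Theorem 3.2 of [1] gives an upper bound on the iteration count which falls by about $\log_2j$ when the initial error is divided by $2^j$. This leaves open how many iterations a given type of network can save, and whether a different loss could save more. The influence of stiffness is listed in [1] as a topic for further research.

Several partial answers are available. Fanaskov [3] shows that linear iterative solvers built from a fixed local network deteriorate under mesh refinement, and Ravi [4] bounds from below the number of hops needed by message-passing models on power grids. For finitely many global features, the classical lower bounds are the nonlinear widths of DeVore, Howard and Micchelli [5]. A bound in terms of the trunk dimension of a linear hybrid solver appears in [6]. These results concern approximation errors or linear iterations. For Newton's method, Bose, Hilmarsson and Suri [7] prove a direction-dependent lower bound on the iteration count. It applies to a fixed system with a nondegenerate Hessian and to guesses close to the root.

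A bound on the approximation error does not settle our question, because the best starting value need not be a best approximation. This is classical for scalar root extraction [8, 9], and a similar observation motivates training through the solver [10]. For (1.1), there are even guesses far from the solution from which a single Newton step is exact.

In this work, we find the optimal error after any number of Newton iterations over all bounded initialisers with a given receptive field and number of global features, in the range of Assumption 3.1. The lower bound is independent of the loss and the training data, and does not assume that the guess is close to the solution. We also show that, when global features are numerous, every uniformly accurate initialiser loses one order against the optimum. To our knowledge, neither a sharp bound of this kind nor such a separation was known.

Two ingredients have precedents. The use of a Borsuk–Ulam theorem to find data with equal features comes from [5]. Our optimal guess is inspired by Xu's two-grid method [11], which gains accuracy from a coarse correction after a Newton step. We obtain such a gain from the initial guess alone, leaving the iteration unchanged.

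Section 2 introduces the setting. Section 3 states and proves the main theorems, and Section 4 applies them to common architectures. The auxiliary results are proved in the appendices.

## 2. Neural hybrid Newton solvers

### 2.1. Newton iteration

We measure lengths in units of $\varepsilon$. The period is then $\Lambda=2\pi/\varepsilon$, and the grid is $\Omega=h\mathbb Z^d/\Lambda\mathbb Z^d$ with $\Lambda/h\in\mathbb N$. From now on $\Delta$ is the central difference Laplacian, $D^\beta$ is a forward difference quotient, and $|D^jv|=\max_{|\beta|=j}|D^\beta v|$. Integrals are grid sums with weight $h^d$.

Distances $|x-z|$ are taken in the periodic maximum metric. We put $Q_\rho(z)=\{x\in\Omega:|x-z|\le\rho\}$ and $Q_\rho=Q_\rho(0)$. Errors are measured in the local $L^2$ norm
$$\|v\|=\max_{z\in\Omega}\|v\|_{L^2(Q_1(z))}.$$
Lower bounds in this norm imply lower bounds in both $L^2(\Omega)$ and $L^\infty(\Omega)$.

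Fix $0<\tau<2$ and put $m=2/\tau-1>0$. If $u$ and $u^+$ are consecutive time levels, the midpoint $w=(u+u^+)/2$ solves
$$F(w):=Aw+w^3=f,\qquad A=-\Delta+m,\quad f=(1+m)u.\tag{2.1}$$
The solution exists and is unique, since $F-f$ is the gradient of a strictly convex coercive function. Newton's method is affine invariant, so we may write it in the variable $w$:
$$(A+3y_j^2)y_{j+1}=f+2y_j^3.\tag{2.2}$$
The errors $e_j=y_j-w$ satisfy
$$(A+3y_j^2)e_{j+1}=R(y_j,w),\qquad R(y,w)=(y-w)^2(2y+w).\tag{2.3}$$
The remainder $R$ changes sign at $y=-w/2$. This causes the main difficulty in the lower bound, and it makes the improved upper bound possible.

For $V\ge0$, the operator $A+V$ obeys the maximum principle on $\Omega$ and on cubes. In particular, $(A+V)v=g$ on $\Omega$ implies $|v|\le A^{-1}|g|$ and $\|v\|_\infty\le\max(|g|/(m+V))$. Hence
$$\|y_{j+1}\|_\infty\le\tfrac23\|y_j\|_\infty+\|f\|_\infty/m.\tag{2.4}$$
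The principle also applies to differences of solutions, because
$$F(v)-F(v')=(A+v^2+vv'+v'^2)(v-v').$$
In particular, $w$ depends continuously on $u$.

Finally, define $\kappa>0$ by
$$\cosh(\kappa h)=1+mh^2/2.$$
Then $A\cosh(\kappa x_i)=0$ and $\kappa\le\sqrt m$, and $\kappa\to\sqrt m$ as $h\to0$.

### 2.2. Classes of initialisers

Fix an integer $s\ge0$ and numbers $0<M\le1\le B$ with $M<B$. The data class is
$$\mathcal U=\{u:\Omega\to\mathbb R\ :\ \|D^ju\|_\infty\le M\text{ for }0\le j\le s\}.$$
Evaluating (2.1) at a maximum of $|w|$ gives $\|w\|_\infty\le M'$, where $mM'+M'^3=(1+m)M$. Note that $M'\le1$ and $M'<B$.

**Definition 2.1.** Let $r\in h\mathbb N_0$ and $n\in\mathbb N_0$. An *initialiser of type $(r,n)$* assigns to each $u\in\mathcal U$ a guess with $\|y_0\|_\infty\le B$ of the form
$$y_0(x)=G_x\big(u|_{Q_r(x)},\Theta(u)\big).$$
Here $\Theta:\mathcal U\to\mathbb R^n$ is continuous and the functions $G_x$ are arbitrary. The *optimal error* after $k$ iterations is
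$$E_k(r,n)=\inf_{\text{type }(r,n)}\ \sup_{u\in\mathcal U}\|y_k-w\|.$$

The networks of [1] end with a hyperbolic tangent, so their guesses satisfy $\|y_0\|_\infty\le1$. For other networks the bound can be enforced by clipping.

Throughout, $c$ and $C$ denote positive constants depending only on $d,\tau,s,M,B$ and on constants already fixed. We write $a\asymp a'$ if $ca'\le a\le Ca'$.

## 3. Theoretical results

### 3.1. Optimal error and iteration count

The global features enter through the lengths
$$\ell=\Lambda(n+1)^{-1/d},\qquad\lambda=\min\{1,\ell\}.$$

**Assumption 3.1.** We have $\Lambda\ge32$, $r\le c_0\ell$ and $h\le c_0\lambda$, where $c_0=c_0(d,\tau,s,M,B)>0$ is sufficiently small.

**Theorem 3.1 (Optimal error).** *Under Assumption 3.1, for every $k\ge1$,*
$$\big(c\,e^{-\kappa r}\lambda^{s+3}\big)^{2^k}\le E_k(r,n)\le\big(C\,e^{-\kappa r}\lambda^{s+3}\big)^{2^k}.$$
*A single initialiser attains the upper bound for all $k\ge1$.*

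**Corollary 3.1 (Optimal iteration count).** *Let Assumption 3.1 hold and let $0<\epsilon<1/2$. Let $k_*$ be the least $k\ge1$ with $E_k(r,n)\le\epsilon$, and put*
$$S=\log_2\big(1+\kappa r+\log(1/\lambda)\big).$$
*Then $k_*\ge\log_2\log(1/\epsilon)-S-C$. If $S\ge C$, then also $k_*\le\max\{1,\log_2\log(1/\epsilon)-S+C\}$.*

*Proof.* Theorem 3.1 gives $\log(1/E_k)\le C2^{k+S}$. For large $S$ it also gives $\log(1/E_k)\ge2^{k+S-1}$. ∎

Thus $S$ measures the possible saving against the usual count $\log_2\log(1/\epsilon)$ of a quadratically convergent method.

**Remark 3.1.** The restriction on $r/\ell$ cannot be dropped. Let $d=1$, $n\ge1$ and $r\ge2\ell+h$, and take as features the values of $w$ at $n$ almost equally spaced points. Each $G_x$ can then solve the Dirichlet problem between two neighbouring points, so $E_k=0$.

### 3.2. Accurate initialisers lose one order

We call an initialiser *$\eta$-accurate* if $\|y_0-w\|_\infty\le\eta$ for all $u\in\mathcal U$.

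**Theorem 3.2.** *There is $\eta_0=\eta_0(d,\tau,s,M,B)>0$ such that the following hold under Assumption 3.1.*

*(i) $E_0(r,n)\asymp e^{-\kappa r}\lambda^{s+2}$.*

*(ii) Every $\eta_0$-accurate initialiser of type $(r,n)$ satisfies*
$$\sup_{u\in\mathcal U}\|y_k-w\|\ge\big(c\,e^{-\kappa r}\lambda^{s+2}\big)^{2^k}\qquad(k\ge0).$$

*(iii) Some initialiser of type $(r,n)$ satisfies $\|y_k-w\|_\infty\le(Ce^{-\kappa r}\lambda^{s+2})^{2^k}$ for all $u\in\mathcal U$ and $k\ge0$. In particular, (ii) is sharp once $Ce^{-\kappa r}\lambda^{s+2}\le\eta_0$.*

**Remark 3.2.** The residual used for training in [1] equals $-\tau(F(y_0)-f)$. By (3.3) below, a network whose residual is small in $\|\cdot\|$, uniformly on $\mathcal U$, is $\eta_0$-accurate. Its worst-case error after $k\ge1$ iterations therefore exceeds the optimum by a factor of at least $(c/\lambda)^{2^k}$.

### 3.3. Proof of the main theorems

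We need three lemmas, which are proved in Appendix A. For $b\in h\mathbb N$ with $b\le1$, a *$b$-partition* divides $\Omega$ into boxes $K$ with between $b/h$ and $2b/h$ points per side. A *cut-off at scale $b$* is the restriction to the grid of a smooth $[0,1]$-valued function whose $j$-th derivatives are $O(b^{-j})$. Let $p_t$ be the convolution kernel of $e^{t\Delta}$.

**Lemma 3.1.** *(a) If $4h\le\rho\le1$, then*
$$|Dv(x)|\le C\big(\rho^{-1}\|v\|_{L^\infty(Q_\rho(x))}+\rho\|\Delta v\|_{L^\infty(Q_\rho(x))}\big).$$
*(b) We have $\|D^jp_t\|_{L^1}\le C_jt^{-j/2}$ and, for every $b$-partition and every $x$,*
$$\sum_Kb^d\max_K|D^jp_t(\cdot-x)|\le C_jt^{-j/2}(1+b/\sqrt t)^d.$$
*(c) If $\|g\|_{L^1(K)}\le\mu b^d$ for all boxes $K$, then*
$$\|e^{t\Delta}g\|_\infty\le C\mu(1+b/\sqrt t)^d,\qquad\|e^{t\Delta}g\|\le C\mu(1+b/\sqrt t)^{d/2}.$$

Let $u\in\mathcal U$ and $\|y_0\|_\infty\le B$. All iterates are uniformly bounded by (2.4). Hence (2.1), (2.2) and part (a) give
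$$|v|+|Dv|+|\Delta v|\le C\qquad\text{for }v=w\text{ and }v=y_j,\ j\ge1.\tag{3.1}$$
Next, $|e_{j+1}|\le CA^{-1}(e_j^2)$ and $A^{-1}=\int_0^\infty e^{-mt}e^{t\Delta}\,dt$. We apply part (c) with $b\in[1/2,1]$. Since $t^{-d/4}$ is integrable at zero,
$$\|e_{j+1}\|\le C\|e_j\|^2,\qquad\|e_{j+1}\|_\infty\le C\|e_j\|_\infty^2.\tag{3.2}$$
Similarly, the inequalities $|y-w|\le A^{-1}|F(y)-f|$ and $e^{t\Delta}|g|\le(e^{t\Delta}g^2)^{1/2}$ give, for any $y$,
$$\|y-w\|_\infty\le C\|F(y)-f\|.\tag{3.3}$$

The second lemma changes the solution on a small cube without changing the data visible from that cube.

**Lemma 3.2.** *Let $b\in h\mathbb N$ with $b\le1/8$ and $h/b$ sufficiently small. Put $L=r+4b$ and assume $2L+2<\Lambda$. Suppose that $0\le w_*\le C\theta e^{-\sqrt m|x|}$ on $Q_L$ and that $\|D^jw_*\|_\infty\le C\theta$ for $j\le s+2$. If $\theta>0$ is sufficiently small, there is a continuous family $\zeta_t\ge0$, $t\in[0,1]$, supported in $Q_{r+3b}$, such that:*

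*(a) $F(w_*+\zeta_t)=F(w_*)$ on $Q_{r+b}$;*

*(b) $\|D^j[F(w_*+\zeta_t)-F(w_*)]\|_\infty\le C\theta^3$ for $j\le s$;*

*(c) $\zeta_t-\zeta_{t'}\asymp(t-t')\,\theta^3b^{s+2}e^{-\kappa r}$ on $Q_b$ for $t>t'$.*

*The constants do not depend on $\theta$.*

The third lemma hides many such changes from the global features.

**Lemma 3.3.** *Let $P\ge10n+2$ and let $T:[0,1]^P\to\mathbb R^n$ be continuous. There are points $\mathbf t^0,\dots,\mathbf t^{10}$ with the same image under $T$, and a set $I$ of at least $P/2$ indices, with the following property. For each $i\in I$, five of the numbers $t_i^0,\dots,t_i^{10}$ are pairwise at least $1/20$ apart.*

Our main tool is a converse to (3.2). It holds for specially chosen data and for every bounded guess, and it is proved in Appendix B.

**Proposition 3.1.** *Given $C_1\ge1$, for every sufficiently small $\theta>0$ there are $c,h_0>0$ with the following property. Let $h\le h_0$ and $\Lambda\ge32$, and let $u\in\mathcal U$ satisfy*
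$$\begin{gathered}|f|\le C_1\theta\quad\text{and}\quad w\ge C_1^{-1}\theta e^{-\sqrt m|x|}\quad\text{on }\Omega,\\ |f-\theta(mx_1^3-6x_1)|\le C_1\theta^3\quad\text{on }Q_1.\end{gathered}\tag{3.4}$$
*Then, for every $y_0$ with $\|y_0\|_\infty\le B$ and every $k\ge1$,*
$$\|y_k-w\|\ge\Big(c\min_{\sigma\in\{1,-1/2\}}\|y_1-\sigma w\|_{L^2(Q_1)}\Big)^{2^{k-1}}.$$

#### 3.3.1. Proof of the lower bounds

Fix an initialiser of type $(r,n)$.

**Step 1: A background state.** Choose a maximal set $Z\subset\Omega$ with mutual distances at least $2r+8$. By maximality, $|Z|\ge c\Lambda^d/(r+4)^d$. The function
$$W(x)=28\cosh(\kappa x_1)+x_1^3$$
satisfies $W\ge1$ on $Q_3$ and $AW=mx_1^3-6x_1$.

Let $\omega$ be a mollification, at scale one, of $\exp(-\sqrt m\operatorname{dist}(\cdot,Z))$. Let $\chi$ be a cut-off at scale one, equal to $1$ on $Q_2$ and supported in $Q_3$. Set
$$w_*=\theta\omega+\theta\sum_{z\in Z}\chi(\cdot-z)\big(W(\cdot-z)-\omega\big).$$
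Then $w_*\asymp\theta\exp(-\sqrt m\operatorname{dist}(\cdot,Z))$ and $\|D^jw_*\|_\infty\le C\theta$ for $j\le s+2$. On each $Q_1(z)$ we have $F(w_*)=\theta AW(\cdot-z)+O(\theta^3)$.

**Step 2: A family of data.** Let $b_0\le1/8$ be a small constant, and assume $c_0\le b_0/2$. Choose $b\in h\mathbb N$ with $b_0\lambda/2\le b\le b_0\lambda$, and put $L=r+4b$. Then $L\le5b_0\ell$.

Take a maximal subset of $Q_{1/4}$ with mutual distances greater than $2L$. It has $N\ge c\max\{1,L^{-d}\}$ points. Its translates by $Z$ give points $\xi_1,\dots,\xi_P$ whose cubes $Q_L(\xi_i)$ are disjoint. Since $r+4\le5\max\{1,L\}$,
$$P=N|Z|\ge c(\Lambda/L)^d\ge c(n+1)(5b_0)^{-d},$$
where $c$ depends only on $d$. We fix $b_0$ so that $P\ge10n+2$. We also have
$$Nb^d\ge c.\tag{3.5}$$
Indeed, $b\ge b_0/2$ if $\ell\ge1$, and $L\le5b$ otherwise.

If $\xi_i\in Q_{1/4}(z)$ with $z\in Z$, then $z$ is the nearest point of $Z$ throughout $Q_L(\xi_i)$. Hence Lemma 3.2 applies around $\xi_i$ and gives functions $\zeta_{i,t}$. For $\mathbf t\in[0,1]^P$ put
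$$w_{\mathbf t}=w_*+\sum_i\zeta_{i,t_i},\qquad u_{\mathbf t}=F(w_{\mathbf t})/(1+m).$$
For small $\theta$ these data belong to $\mathcal U$. They satisfy (3.4) around every $z\in Z$, with $C_1$ independent of $\theta$. We now fix $\theta$, and then take $c_0$ small enough for Lemma 3.2 and Proposition 3.1. Write
$$\delta=b^{s+2}e^{-\kappa r}.$$

Apply Lemma 3.3 to $T(\mathbf t)=\Theta(u_{\mathbf t})$. We obtain eleven data with equal features, whose solutions and iterates we denote by $w_a$ and $y_{j,a}$. For some $z\in Z$, which we take as the origin, at least $N/2$ of the points $\xi_i\in Q_{1/4}$ have $i\in I$. Call their cubes $Q_b(\xi_i)$ *good*. These cubes are disjoint and lie in $Q_{1/2}$.

By Lemma 3.2(a), all eleven data have the same $f$ and the same guess $y_0$ on a good cube. By Lemma 3.2(c), five of the solutions are ordered there, with pairwise differences comparable to $\delta$.

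**Step 3: The first iterate.** For each $a$, let $\sigma_a$ attain the minimum in Proposition 3.1, and put $v_a=y_{1,a}-\sigma_aw_a$. Fix a good cube $Q=Q_b(\xi)$. Three of its five separated solutions have the same $\sigma_a=\sigma$. Label them $w_1<w_2<w_3$.

With $\mathcal L=A+3y_0^2$, equations (2.1) and (2.2) give
$$\mathcal Lv_a=(1-\sigma)f+2y_0^3-3\sigma y_0^2w_a+\sigma w_a^3\qquad\text{on }Q.$$
Put $q_1=w_3-w_2$, $q_2=w_1-w_3$ and $q_3=w_2-w_1$. Then $\sum q_a=\sum q_aw_a=0$, so the unknown guess cancels from the right-hand side:
$$\sum_{a=1}^3q_a\mathcal Lv_a=\sigma(w_2-w_1)(w_3-w_1)(w_3-w_2)(w_1+w_2+w_3).\tag{3.6}$$
On $Q$, this expression has constant sign and modulus at least $c\delta^3$.

The three solutions satisfy the same equation on $Q$, so $|q_a|+|\Delta q_a|\le C\delta$ there. Lemma 3.1(a) gives $|Dq_a|\le C\delta/b$ on $Q_{3b/4}(\xi)$. Let $\phi$ be a cut-off at scale $b$, equal to $1$ on $Q_{b/4}(\xi)$ and supported in $Q_{b/2}(\xi)$. Then $|\mathcal L(\phi q_a)|\le C\delta b^{-2}$. Multiplying (3.6) by $\phi$ and summing by parts, we find
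$$cb^d\delta^3\le C\delta b^{-2}b^{d/2}\sum_{a=1}^3\|v_a\|_{L^2(Q)}.$$
Thus $\sum_a\|v_a\|_{L^2(Q)}^2\ge cb^d(b\delta)^4$, where the sum may be taken over all eleven data.

We sum over the good cubes and use (3.5). For some $a$ this gives $\|v_a\|_{L^2(Q_1)}\ge c(b\delta)^2$. By Proposition 3.1,
$$\|y_{k,a}-w_a\|\ge(cb\delta)^{2^k}\qquad(k\ge1).$$
Since $b\asymp\lambda$, this is the lower bound of Theorem 3.1.

**Step 4: Accurate initialisers.** On each good cube the guesses agree, while two of the solutions differ by at least $c\delta$. By (3.5), one of the eleven data therefore has $\|e_0\|_{L^2(Q_{1/2})}\ge c\delta$. This proves the lower bound in Theorem 3.2(i).

Now let the initialiser be $\eta_0$-accurate. Since $w\ge c$ on $Q_1$, we have $2y_0+w\ge c$ there when $\eta_0$ is small. Test (2.3) with a cut-off at scale one that equals $1$ on $Q_{1/2}$ and is supported in $Q_{3/4}$. For the same datum,
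$$\|e_1\|_{L^2(Q_1)}\ge c\|e_0\|_{L^2(Q_{1/2})}^2\ge c\delta^2.$$
Moreover $\|e_1\|_\infty\le C\eta_0^2$, so for small $\eta_0$ the minimum in Proposition 3.1 is attained at $\sigma=1$. This proves Theorem 3.2(ii). ∎

#### 3.3.2. Proof of the upper bounds

**Step 1: A local initialiser.** For each $x$, let $v$ solve $F(v)=f\mathbf 1_{Q_r(x)}$ on $\Omega$, and set $y_0(x)=v(x)$. Then $|v|\le M'$ and $|w-v|\le2$. On $Q_r(x)$ we have $(A+V)(w-v)=0$ with $V\ge0$. Comparison with the function
$$x'\mapsto2\sum_i\frac{\cosh(\kappa(x'_i-x_i))}{\cosh(\kappa r)}$$
gives $|w(x)-y_0(x)|\le4de^{-\kappa r}$.

By (3.2), this proves all the upper bounds when $\ell\ge\ell_1$, for any fixed $\ell_1>0$. From now on we assume $\ell<\ell_1$ with $\ell_1$ small. Then $n\ge1$, $\lambda=\ell$ and $e^{-\kappa r}\asymp1$.

**Step 2: An accurate initialiser.** Take a $b$-partition with $C_2\ell\le b\le2C_2\ell$. It has at most $(n+1)/C_2^d$ boxes. We shall use a number of features per box that depends only on $d$ and $s$. A suitable $C_2\ge1$ therefore keeps the total at most $n$.

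We apply Lemma 3.1(a) inductively to the differences of the equation $\Delta w=mw+w^3-f$. This gives $\|D^j\Delta w\|_\infty\le C$ for $j\le s$. The identity $v-e^{b^2\Delta}v=-\int_0^{b^2}e^{t\Delta}\Delta v\,dt$ and Lemma 3.1(b) give
$$\|v-e^{b^2\Delta}v\|_\infty\le C\min\{b\|Dv\|_\infty,\ b^2\|\Delta v\|_\infty\}.$$
Hence $\bar w=w-(1-e^{b^2\Delta})^{s+1}w$ satisfies $\|w-\bar w\|_\infty\le Cb^{s+2}$. Also,
$$\|D^{s+3}e^{t\Delta}w\|_\infty\le C\int_t^\infty t'^{-3/2}\|D^s\Delta w\|_\infty\,dt'\le Ct^{-1/2}.$$
As $\bar w$ is a fixed linear combination of $e^{jb^2\Delta}w$, $1\le j\le s+1$, we obtain $\|D^{s+3}\bar w\|_\infty\le C/b$.

On each box, let $\hat w$ be the polynomial of degree at most $s+2$ whose differences up to that order agree with those of $\bar w$ at the lowest corner. Repeated summation along lattice paths, which is the discrete Taylor formula, gives $|\hat w-\bar w|\le Cb^{s+3}/b$. Therefore
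$$\|\hat w-w\|_\infty\le Cb^{s+2}.\tag{3.7}$$
The coefficients of $\hat w$ are continuous in $u$, and we take them as features. For small $\ell_1$ we have $|\hat w|\le(M'+B)/2$. By (3.2), the choice $y_0=\hat w$ completes the proof of Theorem 3.2.

**Step 3: Adding spikes.** In each box $K$ choose $3^d$ nodes $\nu$, with coordinates nearest to one quarter, one half and three quarters of the sides. Let $I_K$ denote tensor-product quadratic interpolation at these nodes. Its Lagrange basis functions $\varphi_\nu$ are uniformly bounded on $K$, so the discrete Taylor formula gives
$$\max_K|\psi-I_K\psi|\le Cb^3\max_K|D^3\psi|.\tag{3.8}$$

Add the values $w(\nu)$ to the features, and redefine $\hat w(\nu)=w(\nu)$. Put $g_0=R(\hat w,w)$ and $\mu=b^{2s+4}$. Then $|g_0|\le C\mu$, and $g_0$ vanishes at the nodes. The last features are
$$\alpha_\nu=-\int_Kg_0\varphi_\nu.$$
They are continuous in $u$ and satisfy $|\alpha_\nu|\le C\mu b^d$.

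Let $c_*=B(B-M')^2/4$. At every point, $R(B,\hat w)\ge c_*$ and $R(-B,\hat w)\le-c_*$. Thus $R(y,\hat w)$ takes every value in $[-c_*,c_*]$ for some $y\in[-B,B]$. Write
$$\alpha_\nu=\pm h^d(J_\nu c_*+\rho_\nu),\qquad J_\nu\in\mathbb N_0,\quad0\le\rho_\nu<c_*.$$
Let $S_\nu$ consist of $J_\nu$ grid points nearest to $\nu$, other than $\nu$ itself. Their distance from $\nu$ is at most
$$C(J_\nu h^d)^{1/d}\le Cb\mu^{1/d}\le Cb^2.$$
For small $\ell_1$, the sets $S_\nu\cup\{\nu\}$ are therefore disjoint and lie in their boxes.

With the sign of $\alpha_\nu$, choose values $y_0\in[-B,B]$ such that
$$R(y_0,\hat w)=\pm c_*\ \text{ on }S_\nu,\qquad R(y_0,\hat w)=\pm\rho_\nu\ \text{ at }\nu.$$
Put $y_0=\hat w$ elsewhere. This guess is a function of the features alone.

**Step 4: The effect of the spikes.** We have $g:=R(y_0,w)=g_0+\sum_\nu g_\nu$, where $g_\nu$ is supported in $S_\nu\cup\{\nu\}$. By (3.7), $g_\nu=\pm c_*+O(b^2)$ on $S_\nu$, while $g_\nu(\nu)=\pm\rho_\nu$ exactly. Hence
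$$\int|g_\nu|\le C|\alpha_\nu|,\qquad\Big|\int g_\nu-\alpha_\nu\Big|\le Cb^2|\alpha_\nu|.$$
In particular, $\|g\|_{L^1(K)}\le C\mu b^d$. For any $\psi$, the definition of $\alpha_\nu$ gives
$$\int_Kg\psi=\int_Kg_0(\psi-I_K\psi)+\sum_{\nu\in K}\Big(\int g_\nu\psi-\alpha_\nu\psi(\nu)\Big).$$
Using (3.8) and the bound on the radius of $S_\nu$, we obtain
$$\Big|\int_Kg\psi\Big|\le C\mu b^d\Big(b^3\max_K|D^3\psi|+b^2\max_K|D\psi|+b^2\max_K|\psi|\Big).$$

For $t\ge b^2$, take $\psi=p_t(\cdot-x)$ and sum over $K$ using Lemma 3.1(b). For $t<b^2$, use Lemma 3.1(c). Since $d\le3$,
$$\|A^{-1}g\|\le C\mu\int_0^{b^2}\Big(\frac{b^2}t\Big)^{d/4}dt+C\mu\int_{b^2}^\infty e^{-mt}\big(b^3t^{-3/2}+b^2t^{-1/2}+b^2\big)\,dt\le C\mu b^2.$$
By (2.3),
$$e_1=A^{-1}g-(A+3y_0^2)^{-1}(3y_0^2A^{-1}g).$$
The last term is bounded pointwise by $3B^2A^{-1}|A^{-1}g|$. The operator $A^{-1}$ is convolution with a positive kernel of mass $1/m$, so it is bounded for $\|\cdot\|$. We conclude that $\|e_1\|\le Cb^{2s+6}$. Together with (3.2), this completes the proof of Theorem 3.1. ∎

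## 4. Examples and evaluation

In both examples, Assumption 3.1 and the output bound are in force.

### 4.1. Convolutional networks

Consider $N_L$ layers with stride one and kernel size $2p+1$, on a grid with $N_x$ points per direction. For any number of channels, this network has type $(r,0)$ with
$$r=\frac{2\pi N_Lp}{\varepsilon N_x}.$$
By Corollary 3.1, it saves at most $\log_2(1+\kappa r)+C$ iterations in the worst case. The receptive field must therefore grow exponentially with the number of iterations saved. To keep $r$ fixed under refinement, $N_Lp$ must grow like $1/h$, that is, like the square root of the stiffness $\tau/h^2$.

Remark 4.1 of [1] reports that the kernel size did not have to change over the meshes tested. This cannot persist in the worst case. For a fixed architecture, $r\to0$ as $N_x\to\infty$, and Theorem 3.2(i) bounds the initial error below by a positive constant, however the network is retrained. There is no conflict with the one-dimensional experiments of [1], where $r$ is about $98$ or $49$ and $h$ is of order one.

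### 4.2. Neural operators

A DeepONet has type $(0,n)$, where $n$ is the number of branch outputs. A Fourier neural operator with pointwise skip connections also has type $(0,n)$. Its features are the real and imaginary parts of the retained Fourier coefficients, over all channels and layers. For $n\ge\Lambda^d$, the worst-case saving is at most
$$\log_2\Big(1+\frac1d\log\frac{n+1}{\Lambda^d}\Big)+C.$$
The number of features per unit volume must therefore grow doubly exponentially with the number of iterations saved.

The gap between the two main theorems is worth only a bounded number of iterations, but it changes the size of the latent space by a power. To reach a small error $\epsilon$ in one Newton step, the optimal number of features per unit volume is of order $\epsilon^{-d/(2s+6)}$. Accurate initialisers need order $\epsilon^{-d/(2s+4)}$.

## 5. Conclusions and discussions

Under Assumption 3.1, we have determined the optimal error of a hybrid Newton solver for the Allen–Cahn midpoint step, up to a constant inside the $2^k$-th power. The lower bound limits every training strategy. When global features are numerous, an optimal initialiser must be inaccurate somewhere, so a uniformly small residual rules out the optimal rate.

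The upper bounds count information and not arithmetic. Their features may be expensive to compute, and the rule that places the spikes is discontinuous. We do not claim that a particular trained network attains them. The results also do not cover average errors, inexact linear solves, or the step $\tau=2$ used in some experiments of [1], where $m=0$. The range $r\gg\ell$ in two and three dimensions is another direction for further work.

## Appendix A. Proof of three lemmas

*Proof of Lemma 3.1.* (a) We use a grid version of the reflection argument in [12, §3.4]. Put $a=\rho^{-2}\|v\|_\infty+\|\Delta v\|_\infty$, with norms over $Q_\rho(x)$. Shift coordinates so that $x=(-h/2,0,\dots,0)$, and set
$$\tilde v(\xi)=v(\xi_1,\xi')-v(-\xi_1,\xi'),\qquad\Psi(\xi)=8a\Big(\sum_{i\ge2}\xi_i^2+d\big(2\rho\xi_1-\xi_1^2+h^2/4\big)\Big).$$
We may assume $a>0$. On the half-box $0<\xi_1\le\rho/2$, $|\xi'|\le\rho/2$, each function $U=\Psi\pm\tilde v$ satisfies $\Delta U\le-14a$. At the outer neighbours with $\xi_1>0$ we have $U\ge0$. At the remaining neighbours, $U(-h/2,\xi')\ge-U(h/2,\xi')$.

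Thus $U$ has no negative minimum on the half-box. Evaluating at $(h/2,0)$ gives $h|D_1v(x)|\le8ad\rho h$. The other directions are the same.

(b) On $h\mathbb Z$ the heat kernel is $h^{-1}e^{-2t/h^2}I_{|x|/h}(2t/h^2)$, where $I_j$ is the modified Bessel function. This probability density decreases with $|x|$, and its Fourier representation shows that it is at most $Ct^{-1/2}$. Hence $\|Dp_t\|_{L^1}=2p_t(0)\le Ct^{-1/2}$. The first claim follows by the semigroup property, tensor products and periodisation.

On a grid interval of length at least $b$, we have $\max|\psi|\le b^{-1}\|\psi\|_{L^1}+\|D\psi\|_{L^1}$. Applying this in each coordinate gives
$$\sum_Kb^d\max_K|\psi|\le C\sum_{\beta\in\{0,1\}^d}b^{|\beta|}\|D^\beta\psi\|_{L^1},$$
which proves the second claim.

(c) The first estimate follows from (b) with $j=0$. Since $p_t$ is a probability density, we also have $\|e^{t\Delta}g\|_{L^1(Q_1(z))}\le C\mu$ for all $z$. Now use $\|v\|_{L^2}^2\le\|v\|_{L^1}\|v\|_\infty$. ∎

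*Proof of Lemma 3.2.* Put $\gamma=\theta^3b^{s+2}$. By strict convexity there is a unique solution of
$$F(w_*+v_t)=F(w_*)\ \text{ for }|x|<L,\qquad v_t=t\gamma\ \text{ for }|x|=L.$$
In particular, $v_0=0$. Define
$$H_j(x)=\sum_{i=1}^d\frac{\cosh(j\kappa x_i)}{\cosh(j\kappa L)},\qquad H=H_1.$$
Then $AH=0$, and $1\le H\le d$ on the boundary.

For $t>t'$, the quotient $v=(v_t-v_{t'})/((t-t')\gamma)$ solves $(A+V)v=0$ with $V\ge0$ and boundary value $1$. Therefore $0\le v\le\min\{1,H\}$. This gives continuity in $t$ and $0\le v_t\le\gamma\min\{1,H\}$. It follows that
$$V\le C\theta^2\big(e^{-2\sqrt m|x|}+H^2\big).$$

To bound $v$ from below, let $\tilde v$ solve $(A+V)\tilde v=0$ with boundary value $H$. Then $0\le\tilde v\le H$ and $v\ge\tilde v/d$. Since $H\le H(0)e^{\kappa|x|}$ and $H^3\le4d^2H_3$,
$$A(H-\tilde v)=V\tilde v\le C\theta^2\big(H(0)+H_3\big).$$
On $Q_L$ we have $H_3\le H$. The inequality $\cosh3a-1\ge9(\cosh a-1)$ gives $A(H-H_3)\ge8mH_3$. By comparison,
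$$H-\tilde v\le C\theta^2\Big(\frac{H(0)}m+\frac{H-H_3}{8m}\Big)\le\frac H2$$
for small $\theta$. Hence $H/(2d)\le v\le H$, and so $v\asymp e^{-\kappa r}$ on $Q_b$.

Let $\psi$ be a cut-off at scale $b$, equal to $1$ on $Q_{r+2b}$ and supported in $Q_{r+3b}$. Then $\zeta_t=\psi v_t$ satisfies (a) and (c).

For (b), apply Lemma 3.1(a) repeatedly to the differences of
$$\Delta v_t=(m+3w_*^2+3w_*v_t+v_t^2)v_t,$$
with $\rho$ a small fixed multiple of $b$. Induction gives $|D^jv_t|\le C\gamma b^{-j}$ on $Q_{L-b/2}$ for $j\le s+2$. The same bounds hold for $\zeta_t$ on $\Omega$. For $j\le s$, the $j$-th differences of $F(w_*+\zeta_t)-F(w_*)$ are therefore at most $C\gamma b^{-j-2}\le C\theta^3$. ∎

*Proof of Lemma 3.3.* We use the following form of the Borsuk–Ulam theorem [13]. If a nontrivial finite group acts freely on the spheres $S^p$ and $S^q$, and there is a continuous equivariant map $S^p\to S^q$, then $p\le q$.

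Let $X\subset\mathbb C^P$ consist of the vectors of values at $1,\dots,P$ of complex polynomials of degree at most $5n$. Its unit sphere has real dimension $10n+1$. Each point $z$ of this sphere has at most $5n<P/2$ zero coordinates. By compactness there is $\eta>0$ such that, for every such $z$, at least $P/2$ coordinates have $|z_i|\ge\eta$. Define
$$t_i(z)=\frac12\Big(1+\frac{\operatorname{Re}z_i}{\max\{\eta,|z_i|\}}\Big),\qquad\mathbf t^a(z)=\mathbf t(e^{2\pi\mathrm ia/11}z).$$

Subtracting the mean from $(T(\mathbf t^a(z)))_{a=0}^{10}$ gives a continuous $\mathbb Z_{11}$-equivariant map into the $10n$-dimensional space of tuples with sum zero. Since $11$ is prime, cyclic shifts act freely on the unit sphere of that space. By the quoted theorem the map has a zero, which is trivial when $n=0$. At this zero the eleven images agree.

Let $I=\{i:|z_i|\ge\eta\}$. For $i\in I$, at least five of the eleven rotations of $z_i$ have argument in $[0,\pi]$. The corresponding values $t_i^a$ differ pairwise by at least $(1-\cos(2\pi/11))/2>1/20$. ∎

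## Appendix B. Proof of Proposition 3.1

Put $\omega_j=C_1^{-1}\theta e^{-\sqrt m\,j}$, so that $w\ge\omega_j$ on $Q_j$. For large $j$ this cube is the whole torus. Define
$$a_1=\min_{\sigma\in\{1,-1/2\}}\|y_1-\sigma w\|_{L^2(Q_1)},\qquad a_j=\|e_j\|_{L^2(Q_j)}\quad(j\ge2).$$
We shall prove that, for some $C\ge1$ which may depend on $\theta$,
$$a_{j+1}\ge C^{-j}a_j^2\qquad(j\ge1).\tag{B.1}$$
Since $\sum_{j\ge1}j2^{-j}=2$, this implies $a_k\ge(C^{-2}a_1)^{2^{k-1}}$. The proposition then follows from $a_k\le Ck^{d/2}\|e_k\|$.

**Step 1: A product estimate.** Let $\Pi_j=(y_j-w)(2y_j+w)$ for $j\ge1$. Take a cut-off $\phi$ at scale one, equal to $1$ on $Q_j$ and supported in $Q_{j+1/2}$. Test (2.3) with $\phi(2y_j+w)$. By (3.1),
$$\|\Pi_j\|_{L^2(Q_j)}^2\le\int e_{j+1}\,(A+3y_j^2)\big[\phi(2y_j+w)\big]\le Cj^{d/2}a_{j+1}.\tag{B.2}$$

**Step 2: Late iterates.** By (2.4) and (3.4), there is $J_0$, depending on $\theta$ but not on $y_0$ or the grid, with $\|e_{J_0}\|_\infty\le5C_1\theta/m$. For small $\theta$, (3.2) then gives
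$$\|e_j\|_\infty\le2^{-2^{j-J_0}}\qquad(j\ge J_0).$$
Hence there is a constant $J\ge2$ such that $2y_j+w=3w+2e_j\ge\omega_j$ on $Q_j$ for all $j\ge J$. For these $j$, (B.2) implies (B.1).

**Step 3: Early iterates.** Let $1\le j<J$. The numbers $a_j$ are bounded in this range. We may therefore assume that $a_{j+1}$ is below any fixed positive constant, since otherwise (B.1) is immediate.

Fix a small $\eta>0$. The differences of $\Pi_j$ are bounded by (3.1). If $|\Pi_j|$ exceeded $\eta\omega_J$ somewhere in $Q_j$, it would exceed half this value on a subset of $Q_j$ of measure at least $c(\eta\omega_J)^d$. By (B.2), we may thus assume that $|\Pi_j|\le\eta\omega_J$ on $Q_j$.

Now $\Pi_j=2(y_j-w)(y_j+w/2)$, and the two brackets differ by $3w/2\ge3\omega_J/2$. At each point, one of them has modulus at least $3\omega_J/4$. The other then has modulus at most $|\Pi_j|/\omega_J\le\eta$. If $\eta$ and $h$ are small compared with $\omega_J$, (3.1) shows that the small bracket is the same at neighbouring points. As $Q_j$ is connected, there is a single $\sigma\in\{1,-1/2\}$ with
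$$|y_j-\sigma w|\le|\Pi_j|/\omega_J\le\eta\qquad\text{on }Q_j.\tag{B.3}$$
If $j=1$ or $\sigma=1$, then (B.2) and (B.3) give (B.1).

**Step 4: Excluding the other branch.** Suppose that $j\ge2$ and $\sigma=-1/2$, and write $y=y_{j-1}$. By (3.1), the differences of $y$ and $w$ are bounded independently of $\theta$. All constants in this step are independent of $\theta$. From (2.1) and (2.2),
$$2(A+3y^2)(y_j+w/2)=4y^3+3wy^2-w^3+3f.$$
For $x\in Q_{1/2}$, average this identity against a cut-off at scale $\theta^3$, supported in $Q_{\theta^3}(x)$ and normalised to have mass one. After summation by parts, (B.3) bounds the left-hand side by $C\eta\theta^{-6}$. We take $\eta\le\theta^9$ and $h$ small compared with $\theta^3$. Using (3.4) and $|w|\le C\theta$, we obtain
$$\big|4y(x)^3+3\theta(mx_1^3-6x_1)\big|\le C\big(\theta y(x)^2+\theta^3\big)\qquad(x\in Q_{1/2}).\tag{B.4}$$

At $x=0$, this gives $|y(0)|\le C\theta$. Take a grid point $x=(x_1,0,\dots,0)$ with $\theta\le x_1\le2\theta$. Since $y$ has bounded differences, $|y(x)|\le C\theta$. Then (B.4) gives $\theta^2\le C\theta^3$, which is false for small $\theta$. This proves (B.1). ∎
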